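# How fast can the fly select an MIS?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cells in the developing fly select a maximal independent set (MIS) by signaling at a rate that grows with time. The algorithm modeled on this process uses beeps with collision detection, and every node follows the same preset schedule of beeping probabilities. The best schedule is known to take $\Theta(\log^2 n)$ steps. We ask what that schedule is, and which networks are hardest for it. We show that, asymptotically, no network is harder than a disjoint union of cliques, and that an increasing schedule is optimal. For a fixed failure probability $\delta\le 1/2$, the optimal number of steps is $(1+o(1))\ln^2 n/(2\kappa)$, where $\kappa=\sum_{j\ge1}(j-1)!/j^{j+1}=1.1576\ldots$ More generally, for degrees below a known bound $\Delta\to\infty$ and any $\delta\le1/2$, it is $(1+o(1))\kappa^{-1}\ln\Delta\,\ln\frac{n}{\delta\sqrt\Delta}$. The same bound holds for arbitrary wake-up times fixed in advance, provided that steps are aligned and MIS members keep announcing themselves.

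## 1 Introduction

The bristles of a fruit fly grow from cells that were selected by a distributed process. Initially equivalent cells compete, and each winner inhibits the cells that touch it. In the end no two winners are adjacent and every other cell is adjacent to a winner. The winners thus form a *maximal independent set* (MIS). Afek et al. [1] turned this process into an algorithm. In each step every active node beeps with some probability, and a node that beeps while all its neighbors are silent joins the MIS. The probability depends only on the time that has passed, so the algorithm is described by a single sequence of numbers, its *schedule*.

Afek, Alon and Bar-Joseph [2] studied two schedules. One holds each probability $2^i/n$ for $34\log n$ steps, and the other sweeps through these probabilities repeatedly. They also showed, using complete bipartite graphs, that $0.01\log^2 n$ steps are necessary. These results settle the order of magnitude, but they do not say how a schedule should be designed. Is the fly right to raise its rate monotonically? How fast should the rate grow? Does the interaction between overlapping neighborhoods make a general network harder than a collection of isolated ones?

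Here we answer these questions. Suppose that there are at most $n$ nodes, that all degrees are less than $\Delta\le n$, and that the allowed failure probability is $\delta\le1/2$. Define

$$\kappa=\int_0^\infty-\ln(1-ye^{-y})\,\frac{dy}{y}=1.1576\ldots,\qquad T^*=T^*(n,\Delta,\delta)=\frac{\ln\Delta}{\kappa}\Big(\ln\frac n\delta-\frac12\ln\Delta\Big).$$

We prove that, as $\Delta\to\infty$, the shortest schedule has length $(1+o(1))T^*$. When nothing is known about the degrees ($\Delta=n$) and $\delta$ is fixed, this is about $0.432\ln^2 n$, or $0.208\log_2^2 n$.

In Section 4 we present a nondecreasing schedule of this length. Section 5 contains our main argument, which shows that the schedule works on every graph, even if nodes start at arbitrary times fixed in advance. For $\delta\le1/n$ we also show that the expected number of attempts to join is only $1+o(1)$ times the expected size of the MIS.

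In Section 6 we prove that disjoint cliques with simultaneous wake-up already require $(1-o(1))T^*$ steps. The proof also determines how an optimal schedule divides its time. For $\Delta=n$ and fixed $\delta$, every asymptotically optimal nondecreasing schedule uses probability $n^{-1+o(1)}e^{\sqrt{2\kappa t}}$ in step $t$. Finally, for fixed $\delta$, even a controller that knows the graph, watches the execution and sets a common probability in each step gains only a factor $1+o(1)$ in the worst case.

## 2 Related work

The randomized algorithms of Luby [10] and of Alon, Babai and Itai [4] find an MIS in $O(\log n)$ rounds by exchanging numerical information. Beeping algorithms with polylogarithmic running time, under various assumptions on wake-up and collision detection, appear in [1, 2, 3]. Several of them, like the radio algorithm of Moscibroda and Wattenhofer [11], raise the probabilities slowly so that their sum in a neighborhood stays bounded. We use the same invariant, and determine how fast the probabilities may rise without breaking it.

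Apart from [2], the closest work is that of Scott, Jeavons and Xu [14]. They proved an $\Omega(\log^2n)$ bound for preset schedules by averaging over cliques, with weight $1/m$ for size $m$. Our basic lower bound is their argument carried out without losing constants, and we also borrow one of their lemmas. They further showed that $O(\log n)$ steps suffice if each node adjusts its own probability according to what it hears (see also [7]). Such algorithms lie outside the class studied here. The lower bound of [2] is stated for more general joining rules than ours, while we keep the rule of [1, 2, 14] fixed.

On a single clique, our problem is that of obtaining a lone transmission on a shared channel. Improving on Jurdziński and Stachowiak [9], Farach-Colton, Fernandes and Mosteiro [6] proved a tight $\Omega(\log n\log(1/\delta))$ bound for preset probabilities. Newport [13] extended the case $\delta=1/n$ to all radio algorithms without collision detection.

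All of these bounds leave a constant factor open. To our knowledge, no earlier work shows that the bound forced by cliques can be attained on all graphs. Our proof counts small connected witnesses of failure, in the spirit of algorithmic proofs of the local lemma [5, 12]. The new ingredient is the way the witness is chosen.

## 3 Model

The network is a graph $G=(V,E)$ with at most $n$ nodes and all degrees less than $\Delta$, where $\Delta\le n$. A *schedule* is a sequence $q_1,\dots,q_T\in[0,1]$. It may depend on $n$, $\Delta$ and $\delta$, but not on $G$. We assume the following.

1. **Steps.** Time is divided into synchronous steps of two exchanges each. Nodes can tell the first exchange from the second, but have no common step counter.

2. **Wake-up.** Node $u$ wakes up in step $r_u$. These steps are arbitrary, but are fixed before the execution.

3. **First exchange.** In step $r_u+i-1$, for $1\le i\le T$, node $u$ beeps with probability $q_i$ if it is still active. All coins are independent. A beeping node detects whether any neighbor beeps. If none does, it *wins*: it joins the MIS and ceases to be active.

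4. **Second exchange.** MIS members beep, and an active node that hears a beep exits. Members do this in every step, and each node listens to the second exchange just before its first step. A late node therefore learns whether it already has a neighbor in the MIS.

With simultaneous wake-up, one announcement per member suffices. The winners always form an independent set.

Let $V_t$ be the set of nodes, awake or not, that are neither in the MIS nor adjacent to it when step $t$ begins. Steps are indexed by all integers, with $V_t=V$ until some node wakes up. The execution *fails* if $u\in V_{r_u+T}$ for some $u$. Otherwise it produces an MIS, and every node decides within $T$ steps of its own wake-up.

Put $p_t(u)=q_{t-r_u+1}$ if $r_u\le t<r_u+T$, and $p_t(u)=0$ otherwise. These numbers are not random. The *weight* of a set $S$ in step $t$ is $w_t(S)=\sum_{u\in S}p_t(u)$. For $H\subseteq V_t$, let $N_t[H]$ consist of $H$ and its neighbors in $V_t$. The *load* of $u\in V_t$ is $w_t(N_t[u])$. Throughout,

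$$\Lambda=\ln(n/\delta),\qquad \varphi(y)=-\ln(1-ye^{-y}),\qquad \psi(y)=\varphi(y)/y .$$

Note that $\Lambda\ge\ln\Delta$, that $T^*\ge\Lambda\ln\Delta/(2\kappa)$, and that $\varphi<1$.

**Lemma 1** *The function $\psi$ is decreasing on $(0,\infty)$ and is at most $1$. Its integral is $\kappa=\sum_{j\ge1}(j-1)!/j^{j+1}$.*

**Proof.** Write $\psi(y)=e^{-y}g(z)$, where $z=ye^{-y}\le1/e$ and $g(z)=\sum_{j\ge0}z^j/(j+1)$. We have
$$0<g'(z)\le\tfrac12+\tfrac{2z}3+\tfrac{z^2}{1-z}<1\le g(z).$$
Hence $(\ln\psi)'=-1+(1-y)e^{-y}g'(z)/g(z)<0$. Also $\psi(y)\to1$ as $y\to0$. The series follows by integrating $\psi(y)=\sum_{j\ge1}y^{j-1}e^{-jy}/j$ term by term. ∎

## 4 An optimal schedule for asynchronous wake-up

**Theorem 1** *For every $0<\varepsilon\le1/20$ there is a $\Delta_0$ such that the following holds for all $n\ge\Delta\ge\Delta_0$ and $0<\delta\le1/2$. There is a nondecreasing schedule of length at most $(1+8\varepsilon)T^*$ that fails with probability at most $\delta$, on every graph with at most $n$ nodes and degrees less than $\Delta$, and for every fixed choice of wake-up steps.*

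To see where the schedule comes from, consider a large clique of size $m$. A step with probability $q$ leaves it without a winner with probability about $e^{-\varphi(mq)}$. Suppose that near $q=1/m$ the schedule takes $L$ steps to multiply $q$ by $e$. Then the clique survives the whole schedule with probability about $e^{-\kappa L}$. The network has room for $n/m$ such cliques, so we need $\kappa L\approx\ln(nq/\delta)$. This suggests multiplying $q$ by about $1+\kappa/\ln(nq/\delta)$ in each step.

We now fix the parameters. Choose $0<a<1/2$ and $b>2$ such that
$$\int_{2a}^b\psi(y)\,dy\ge(1-\varepsilon)\kappa. \tag{1}$$
Then choose $0<\eta\le\varepsilon^2a/4$ small enough that
$$-\ln\big(1-(y-\eta)e^{-(1+\eta)(y+\eta)}\big)\ge(1-\varepsilon)\varphi(y)\quad\text{for all }y\in[a,b]. \tag{2}$$
This is possible because, as $\eta\to0$, the left side tends uniformly to $\varphi$, which is positive on $[a,b]$. Finally, set
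$$K=3\exp(27e^{2b}/\varepsilon),\qquad \alpha=(1-4\varepsilon)\kappa,\qquad Q=e^{(1+\varepsilon)\Lambda},\qquad \rho=\frac3{\varepsilon\Lambda}.$$
In Sections 4 and 5, implicit constants depend only on $\varepsilon$, and $\Delta$ is sufficiently large in terms of $\varepsilon$.

The schedule is
$$q_1=\frac1{\Delta\ln\Delta},\qquad q_{i+1}=\min\Big\{\eta,\ q_i\Big(1+\frac{\alpha}{\ln(Qq_i)}\Big)\Big\}.$$
It ends after $R=\lceil2\Lambda e^{2K}/\eta\rceil$ terms equal to $\eta$. Figure 1 shows the resulting algorithm.

```
Listen to one second exchange; if a beep is heard then exit
q = 1/(Δ ln Δ)
repeat T times:
    ** exchange 1 **
    Beep with probability q
    if beeped and no neighbor beeped then join the MIS
    ** exchange 2 **
    if in the MIS then leave the loop, and beep in this
                       and every later second exchange
    else if a beep is heard then exit
    q = min{ η, q·(1 + α/ln(Qq)) }
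```

Figure 1: The algorithm at a single node.

Since $\ln(Qq_1)\ge\varepsilon\Lambda-\ln\Lambda$, every term of the schedule satisfies
$$\varepsilon\Lambda/2\le\ln(Qq_i)\le\ln Q\le2\Lambda. \tag{3}$$
In particular $\alpha/\ln(Qq_i)\le\rho$. So $p_{t+1}(u)\le(1+\rho)p_t(u)$, unless $u$ wakes up in step $t+1$, in which case its probability jumps from $0$ to $q_1$. It follows that every set $A$ of at most $\Delta$ nodes satisfies
$$w_{t'}(A)\le e^{\rho(t'-t)}\big(w_t(A)+1\big)\quad\text{for }t\le t'. \tag{4}$$

**Lemma 2** *The length $T$ of the schedule is at most $(1+8\varepsilon)T^*$. In particular, $T=O(\Lambda^2)$.*

**Proof.** Let $L_i=\ln(Qq_i)$. If $q_{i+1}<\eta$, then
$$L_{i+1}^2-L_i^2\ge2L_i\ln(1+\alpha/L_i)\ge2\alpha(1-\rho).$$
Put $d=\ln(1/q_1)=\ln\Delta+\ln\ln\Delta$. The total increase of $L_i^2$ is at most
$$\ln^2Q-(\ln Q-d)^2=2d(\ln Q-d/2)\le2d(1+2\varepsilon)(\Lambda-\tfrac12\ln\Delta).$$
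Hence $T\le(1+o(1))\frac{1+2\varepsilon}{1-4\varepsilon}T^*+R+1$. The fraction is at most $1+7.5\varepsilon$, and $R=O(\Lambda)=o(T^*)$. ∎

## 5 Arbitrary graphs are no harder than cliques

Following one node at a time does not give the bound we need, for two reasons. First, a node can be harder to remove than it is in a clique. In a large $K_{m,m}$, a node of load $y$ is removed with probability about $(1-e^{-y})e^{-y}$, which is less than $ye^{-y}$. Second, a union bound over nodes has $n$ terms, while the calculation for cliques had only $n/m$.

We therefore follow a small set of nodes. We build it backwards in time, adding a node whenever its neighborhood has significant connections to the outside. In all but a bounded number of the relevant steps, this set is almost as unlikely to survive as a clique. The set can also be chosen in many ways, and this recovers the factor $m$.

For $H\subseteq V_t$, define the *hazard*
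$$h_t(H)=-\ln\Pr[H\subseteq V_{t+1}\mid V_t].$$
The event $H\subseteq V_{t+1}$ says that $N_t[H]$ contains no winner in step $t$. Thus $h_t(H)$ is finite and nondecreasing in $H$, and it is at least the probability that $N_t[H]$ contains a winner.

A node $u$ of a set $S\subseteq V_t$ is *leaky* if $w_t(N_t[u]\setminus S)>\eta$. The set $S$ is *closed* in step $t$ if its leaky nodes have total weight less than $\eta$. Part (i) of the next lemma is Lemma 4 of [14].

**Lemma 3** *Condition on $V_t$.*

*(i) If all nodes of $S\subseteq V_t$ have load at most $X$, then $S$ contains a winner with probability at least $(1-e^{-w_t(S)})e^{-2X}$.*

*(ii) If $S=N_t[H]$ is closed and $y=w_t(S)\in[a,b]$, then $h_t(H)\ge(1-\varepsilon)\varphi(y)$.*

**Proof.** We use $1-p\ge e^{-(1+\eta)p}\ge e^{-2p}$ for $0\le p\le\eta$.

(i) Expose the coins of $S$ in a fixed order until a beeping node is found. One is found with probability at least $1-e^{-w_t(S)}$. Its exposed neighbors are silent, and the others are all silent with probability at least $e^{-2X}$.

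(ii) For each $u\in S$ that is not leaky, consider the event that $u$ is the only beeping node of $S\cup N_t[u]$. This event has probability at least $p_t(u)e^{-(1+\eta)(y+\eta)}$, and it makes $u$ a winner. The events are disjoint, so $S$ contains a winner with probability at least $(y-\eta)e^{-(1+\eta)(y+\eta)}$. Now apply (2). ∎

A *witness* is a finite sequence $W$ of pairs $(u_i,t_i)$, each consisting of a node and a step. It *survives* if $u_i\in V_{t_i}$ for all $i$. In that case, for $s\le\min_it_i$, its *cost from step $s$* is
$$\sum_{t\ge s}h_t\big(\{u_i:t_i>t\}\big).$$

**Lemma 4** *Fix $W$, $s\le\min_it_i$ and $C$. Given any history before step $s$, the probability that $W$ survives and has cost at least $C$ from step $s$ is at most $e^{-C}$.*

**Proof.** For $t\ge s$, let $M_t=0$ if $u_i\notin V_{\min(t,t_i)}$ for some $i$. Otherwise let $M_t$ be the exponential of the cost incurred in steps $s,\dots,t-1$. By the definition of the hazard, $M_t$ is a martingale, and $M_s\le1$. Apply Markov's inequality at $t=\max_it_i$. ∎

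Call step $t$ *calm* if all nodes of $V_t$ have load at most $K$. Let $\tau$ be the first step that is not calm, with $\tau=\infty$ if there is none. A node of $V_t$ is *heavy* if its load exceeds $b$, and a step is *crowded* if its heavy nodes have total weight at least $1$. We first show that a very large load is unlikely to appear without an earlier crowded step.

**Lemma 5** *The probability that $\tau<\infty$ and no step before $\tau$ is crowded is at most $\delta Te^{-2\Lambda}$.*

**Proof.** Suppose this event occurs. Let $v\in V_\tau$ have load greater than $K$, and put $A=N_\tau[v]$ and $\ell_0=\lceil8e^{2b}\Lambda\rceil$. Then $e^{\rho\ell_0}\le K/3$. By (4), $w_t(A)>2$ whenever $\tau-\ell_0\le t<\tau$.

In each such step $A\subseteq N_t[v]$, and the nodes of $A$ that are not heavy have weight at least $1$. Lemma 3(i) gives $h_t(\{v\})\ge e^{-2b}/2$. So the witness consisting of the single pair $(v,\tau)$ survives with cost at least $4\Lambda$ from step $\tau-\ell_0$.

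There are at most $n$ choices for $v$. There are at most $nT$ choices for $\tau$, since some $p_\tau(u)$ is positive. By Lemma 4 and a union bound, the probability is at most $n^2Te^{-4\Lambda}\le\delta Te^{-2\Lambda}$. ∎

It remains to rule out crowded steps before $\tau$. Put
$$c=(1-e^{-a})e^{-2K},\qquad \ell=\lceil2\Lambda/c\rceil .$$
Since $\rho\ell=O(1)$, we can fix an integer $k$, depending only on $\varepsilon$, with
$$k\ge3+2(b+1)(1+\rho\ell)/\eta .$$

For a step $t_0$, let $s=t_0-\ell$. We define a family $\mathcal W(t_0)$ of witnesses, which is determined by the history before step $s$. If $s$ is not calm, the family is empty. Otherwise it consists of all nonempty witnesses with at most $k$ pairs such that:

- every pair $(u,t)$ satisfies $u\in V_s$, $s\le t\le t_0$ and $p_t(u)>0$;
- every node after the first is equal or adjacent to an earlier one.

Let $\pi(W)$ be the product, and $\mu(W)$ the minimum, of the numbers $p_t(u)$ over the pairs of $W$. Call $W\in\mathcal W(t_0)$ *costly* if it survives and its cost from step $s$ is at least $\ln(Q\mu(W))-k$. Define
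$$Z=\sum_{t_0}\ \sum_{\substack{W\in\mathcal W(t_0)\\ W\text{ costly}}}\pi(W).$$

**Lemma 6** *In every execution that has a crowded step before $\tau$, we have $Z\ge\eta^k$.*

**Proof.** Fix the execution and a crowded step $t_0<\tau$, and let $s=t_0-\ell$. We describe an auxiliary random procedure that always outputs a costly member of $\mathcal W(t_0)$.

To *draw* from a set $A$ in step $t$ means to choose $u\in A$ with probability $p_t(u)/w_t(A)$ and append $(u,t)$ to the witness. We only draw from sets of weight at least $\eta$. A given $W$ with at most $k$ pairs is therefore output with probability at most $\pi(W)\eta^{-k}$. Summing over the possible outputs then proves the lemma.

*The procedure.* Draw $u_0$ from the heavy nodes in step $t_0$. Put $S_{t_0}=N_{t_0}[u_0]$ and $y_{t_0}=w_{t_0}(S_{t_0})>b$. Then examine the steps $t=t_0-1,t_0-2,\dots$ in turn. Let $H_t$ be the set of nodes drawn so far, and put $S_t=N_t[H_t]$ and $y_t=w_t(S_t)$.

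- If $y_t<a$ or $t=s$, stop.
- Otherwise, if $y_t\le b$ and $S_t$ is not closed, draw from the leaky nodes of $S_t$ in step $t$. We call this a *repair*.

Let $t'$ be the step at which we stop. One more pair may be drawn in Case 2 below. The witness survives by construction, and it satisfies the two listed conditions for $\mathcal W(t_0)$. We must bound its length and its cost.

*The length.* Let $m$ be the number of repairs. Let $\chi_t=1$ if there is a repair in step $t$, and $\chi_t=0$ otherwise.

For $t'\le t<t_0$ we have $S_t\supseteq S_{t+1}$. If a repair in step $t+1$ drew $u$, then $S_t$ also contains $N_{t+1}[u]$. Hence
$$y_{t+1}+\eta\chi_{t+1}\le w_{t+1}(S_t)\le y_t+g_t+J_t, \tag{5}$$
where
$$g_t=\sum_{u\in S_t,\ p_t(u)>0}\frac{\alpha\,p_t(u)}{\ln(Qp_t(u))}\le\rho y_t,\qquad J_t=q_1\,\big|\{u\in S_t:r_u=t+1\}\big| .$$
Every node wakes up once, and $|S_{t'}|\le(m+1)\Delta$. So $\sum_tJ_t\le(m+1)/\ln\Delta$.

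Let $z_t=\min(y_t,b+1)$. Repairs occur only when $y_t\le b$, so (5) implies
$$z_{t+1}+\eta\chi_{t+1}\le z_t+\rho(b+1)+J_t .$$
Summing over $t'\le t<t_0$ gives
$$\eta m\le(b+1)(1+\rho\ell)+(m+1)/\ln\Delta .$$
Since $1/\ln\Delta\le\eta/2$, we get $m+2\le k$. Thus the witness has at most $k$ pairs, even after one more is drawn, and $\sum_tJ_t\le k/\ln\Delta$.

*The cost, Case 1: $y_{t'}\ge a$.* Then $t'=s$, and all $\ell$ examined steps are calm and have $y_t\ge a$. By Lemma 3(i), the cost is at least $c\ell\ge2\Lambda\ge\ln Q$. The witness is costly.

*The cost, Case 2: $y_{t'}<a$.* By (5), $y_{t'+1}\le(1+\rho)a+k/\ln\Delta\le2a$. So, in forward time, $y_t$ climbs from at most $2a$ to more than $b$. Let $\Psi(y)$ be the integral of $\psi$ over $[0,y]\cap[2a,b]$. By (1),
$$\sum_{t'<t<t_0}\big(\Psi(y_{t+1})-\Psi(y_t)\big)\ge(1-\varepsilon)\kappa .$$

Let $\mathcal M$ be the set of steps $t'<t<t_0$ with $y_t\le b$. These steps have $y_t\in[a,b]$. The other terms of the sum are nonpositive, so $\mathcal M$ is nonempty. Since $\psi$ is decreasing and at most $1$, (5) bounds the term of $t\in\mathcal M$ by $\psi(y_t)g_t+J_t$. As $k/\ln\Delta\le\varepsilon\kappa$, we obtain
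$$\sum_{t\in\mathcal M}\psi(y_t)g_t\ge(1-2\varepsilon)\kappa. \tag{6}$$

Let $\theta$ be the least number such that, for some $t\in\mathcal M$, the set $\{u\in S_t:p_t(u)\le\theta\}$ has weight at least $\eta$ in step $t$. It exists because $y_t\ge a\ge\eta$, and it is a term of the schedule. Draw one last pair from such a set, in the corresponding step. This does not decrease the cost, and it ensures $\mu(W)\le\theta$.

In every step $t\in\mathcal M$, the nodes of $S_t$ with $p_t(u)<\theta$ have weight less than $\eta$. Using (3) and $\eta\le\varepsilon^2a/4$, we get
$$g_t\le\frac{\alpha y_t}{\ln(Q\theta)}+\frac{\alpha\eta}{\ln(Qq_1)}\le\frac{\alpha(y_t+4\eta/\varepsilon)}{\ln(Q\theta)}\le\frac{(1+\varepsilon)\alpha y_t}{\ln(Q\theta)} .$$
Substituting in (6) gives
$$\sum_{t\in\mathcal M}\varphi(y_t)\ge\frac{(1-2\varepsilon)\kappa}{(1+\varepsilon)\alpha}\,\ln(Q\theta).$$

The set $S_t$ is closed in all steps of $\mathcal M$ except the $m\le k$ repairs, and $\varphi<1$. By Lemma 3(ii), the cost is at least
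$$\frac{(1-\varepsilon)(1-2\varepsilon)}{(1+\varepsilon)(1-4\varepsilon)}\ln(Q\theta)-k\ \ge\ \ln(Q\theta)-k\ \ge\ \ln(Q\mu(W))-k .$$
So the witness is costly in this case too. ∎

**Lemma 7** $\mathbb E[Z]\le\delta e^{-\varepsilon\Lambda}\Lambda^{O(1)}$.

**Proof.** For each $t_0$, condition on the history before step $s=t_0-\ell$ and apply Lemma 4. This gives
$$\mathbb E[Z]\le\frac{e^k}{Q}\ \mathbb E\Big[\sum_{t_0}\sum_{W\in\mathcal W(t_0)}\frac{\pi(W)}{\mu(W)}\Big].$$
We bound the double sum in every execution.

The nodes of $W$ induce a connected graph. We can therefore reorder $W$ so that a pair attaining $\mu(W)$ comes first, and every later node is still equal or adjacent to an earlier one. At most $k!$ witnesses yield the same reordered sequence. The ratio $\pi(W)/\mu(W)$ is the product of the probabilities of all pairs but the first.

There are at most $nT$ choices for the first pair, and then at most $\ell+1$ choices for $t_0$. Each further pair is specified by an earlier node $v$, a step $t\in[s,t_0]$, and a node $u\in N_s[v]$. Since $s$ is calm, (4) gives $w_t(N_s[v])\le e^{\rho\ell}(K+1)$. The sum of $p_t(u)$ over all choices of one further pair is therefore at most
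$$D=k(\ell+1)e^{\rho\ell}(K+1)=O(\Lambda).$$
Hence the double sum is at most $k!\cdot nT(\ell+1)\cdot kD^k=n\Lambda^{O(1)}$. Finally, $n/Q=\delta e^{-\varepsilon\Lambda}$. ∎

**Proof of Theorem 1.** The length is bounded in Lemma 2. By Lemmas 5, 6 and 7 and Markov's inequality,
$$\Pr[\tau<\infty]\le\delta Te^{-2\Lambda}+\eta^{-k}\,\mathbb E[Z]\le\delta e^{-\varepsilon\Lambda/2}. \tag{7}$$

Suppose that $\tau=\infty$ and $u\in V_{r_u+T}$. In each of its last $R$ steps, $u$ had probability at least $\eta e^{-2K}$ of winning. So the witness $(u,r_u+T)$ survives with cost at least $2\Lambda$ from step $r_u$. By Lemma 4, this happens for some $u$ with probability at most $ne^{-2\Lambda}=\delta e^{-\Lambda}$. Together with (7), the failure probability is at most $\delta$. ∎

### 5.1 Message complexity

Call a beep in a first exchange an *attempt*. Every MIS member makes at least one attempt, and the increasing schedule of [2] makes a constant number per member in expectation. The time-optimal schedule brings this constant down to $1+o(1)$. The announcements in second exchanges are not counted here.

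**Theorem 2** *If $\delta\le1/n$, the expected number of attempts under the schedule of Theorem 1 is at most $(1+O(1/\ln\Delta))\,\mathbb E|I|$, where $I$ is the set of winners and the implicit constant depends on $\varepsilon$.*

**Proof.** Let $B$ be the expected number of attempts before step $\tau$, and $F$ the expected number of those that do not win. Then $B\le\mathbb E|I|+F$. Whether $t<\tau$ is determined before the coins of step $t$ are tossed.

Suppose $t<\tau$, and let $v\in V_t$ have load $x$. Node $v$ makes a losing attempt with probability at most $p_t(v)x$. By Lemma 3(i), it is removed from $V_t$ with probability at least $(1-e^{-x})e^{-2K}\ge xe^{-3K}$. Writing $\sigma_v$ for the step in which $v$ is removed ($\infty$ if there is none), we get
$$F\le e^{3K}\sum_v\mathbb E\big[p_{\sigma_v}(v)\,;\ \sigma_v<\tau\big].$$
The growth bound gives $p_{\sigma_v}(v)\le q_1+\rho\sum_{t<\sigma_v}p_t(v)$. Hence $F\le e^{3K}(|V|q_1+\rho B)$.

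Every MIS has at least $|V|/\Delta$ nodes, and the execution succeeds with probability at least $1/2$. So $|V|q_1\le2\,\mathbb E|I|/\ln\Delta$. Since $\rho=O(1/\ln\Delta)$, it follows that $B\le(1+O(1/\ln\Delta))\,\mathbb E|I|$.

By (7), the attempts from step $\tau$ on contribute at most $nT\delta e^{-\varepsilon\Lambda/2}=O(1/\ln\Delta)$. This is absorbed in the bound because $\mathbb E|I|\ge1/2$. ∎

## 6 A matching lower bound

In this section all nodes wake up together, and schedules need not be monotone. A step with probability $q$ leaves an active clique of size $m\ge4$ without a winner with probability $e^{-f_m(q)}$, where
$$f_m(q)=-\ln\big(1-mq(1-q)^{m-1}\big).$$
We first bound the progress that one step can make on all clique sizes together. Steps with $q\in\{0,1\}$ have $f_m(q)=0$ and make no progress.

**Lemma 8** *Let $0<q<1$ and $\lambda=-\ln(1-q)$. For integers $1\le m_0<m_1<\dots<m_J$ with $m_1\ge4$,*
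$$\sum_{j=1}^J\frac{m_j-m_{j-1}}{m_j+1}\,f_{m_j}(q)\le\int_{\lambda(m_0-1)}^{\lambda(m_J-1)}\psi(y)\,dy\le\kappa .$$

**Proof.** For $m\ge4$, put $y=\lambda(m-1)$ and $z=ye^{-y}$. Since $q\le\lambda$, we have $mq(1-q)^{m-1}\le\frac m{m-1}z<\frac12$. The derivative of $-\ln(1-x)$ is at most $2$ on $[0,\frac12]$, and $z\le\varphi(y)$. Therefore
$$f_m(q)\le\varphi(y)+\frac{2z}{m-1}\le\frac{m+1}{m-1}\varphi(y)=(m+1)\,\lambda\,\psi(\lambda(m-1)).$$
As $\psi$ is decreasing, the sum in the lemma is at most a lower Riemann sum for the integral. ∎

Call a schedule *admissible* if, for every $m\le\Delta$, it fails with probability at most $\delta$ on the disjoint union of $\lfloor n/m\rfloor$ cliques of size $m$.

**Theorem 3** *For $n\ge\Delta\ge4$ and $0<\delta\le1/2$, every admissible schedule has length at least $T^*-O(\Lambda)$, with an absolute implicit constant.*

**Proof.** Let $F_m=\sum_{i\le T}f_m(q_i)$. The cliques evolve independently, so
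$$\exp\big(-\lfloor n/m\rfloor e^{-F_m}\big)\ge(1-e^{-F_m})^{\lfloor n/m\rfloor}\ge1-\delta\ge e^{-2\delta}.$$
Since $\lfloor n/m\rfloor\ge n/(2m)$, this gives
$$F_m\ge\Lambda-\ln(4m). \tag{8}$$
Apply Lemma 8 to each step, with the integers $3,4,\dots,\Delta$. We obtain
$$\kappa T\ge\sum_{m=4}^\Delta\frac{F_m}{m+1}\ge\sum_{m=4}^\Delta\frac{\Lambda-\ln(4m)}{m+1}=\Lambda\ln\Delta-\tfrac12\ln^2\Delta-O(\Lambda).\qquad∎$$

Theorems 1 and 3 show that the optimal length is $(1+o(1))T^*$ as $\Delta\to\infty$, uniformly in $n$ and $\delta$.

### 6.1 The shape of an optimal schedule

**Theorem 4** *Fix $0<\sigma<1$, let $\Delta\to\infty$, and put $T_\sigma=T^*(n,\Delta^\sigma,\delta)$. In an admissible schedule of length $(1+o(1))T^*$, the number of terms that are at least $\Delta^{-\sigma}$ is $(1+o(1))T_\sigma$.*

**Proof.** Let $A$ be this number. First sum (8), with weights $1/(m+1)$, over $4\le m\le\Delta^\sigma/\ln\Delta$. By Lemma 8, every step contributes at most $\kappa$, and a step with $q<\Delta^{-\sigma}$ contributes at most $\int_0^{2/\ln\Delta}\psi=o(1)$. Hence
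$$A+o(T)\ge T_\sigma-O(\Lambda\ln\ln\Delta). \tag{9}$$

Next sum over $\Delta^\sigma\ln\Delta<m\le\Delta$. Now a step with $q\ge\Delta^{-\sigma}$ contributes at most $\int_{\ln\Delta-2}^\infty\psi=o(1)$. Hence
$$T-A+o(T)\ge T^*-T_\sigma-O(\Lambda\ln\ln\Delta).$$
Since $T=(1+o(1))T^*$ and $T_\sigma\ge\sigma T^*$, the two inequalities give the claim. ∎

Take $\Delta=n$ and fix $\delta$. An asymptotically optimal schedule then has $((1-\sigma)^2+o(1))\ln^2n/(2\kappa)$ terms below $n^{-\sigma}$. If it is nondecreasing, this means $q_t=n^{-1+o(1)}e^{\sqrt{2\kappa t}}$.

In contrast, the schedules of [2] give equal time to all probabilities $2^i/n$, so they have $A=(\sigma+o(1))T$. Inequality (9) holds for every admissible schedule. Taking $\sigma$ arbitrarily small shows that an admissible schedule with equal times needs at least $(2-o(1))T^*$ steps.

### 6.2 Choosing the probability during the execution

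The lower bound of [2] allows the common probability to be chosen just before each step. For fixed $\delta$, our constant is unchanged in this setting. A *controller* knows the graph and the entire history, and in each step it chooses one probability for all active nodes.

**Theorem 5** *For every $\varepsilon>0$ and all $n\ge\Delta\ge\Delta_0(\varepsilon)$, there is a disjoint union of cliques, with at most $n$ nodes and degrees less than $\Delta$, on which every controller finishes within $(1-\varepsilon)T^*(n,\Delta,\frac12)$ steps with probability at most $\varepsilon$.*

**Proof.** Fix an integer $d\ge\max(2,12/\varepsilon)$, and let $J=\lfloor\Delta^{1/d}\rfloor$. For each $j=2,\dots,J$, take $\lfloor n/(Jj^d)\rfloor$ cliques of size $j^d$. Let $X_j(t)$ be the number of these cliques that are still active after $t$ steps. Let $Y_j(t)$ be the sum of $f_{j^d}(q)$ over the probabilities $q$ used in these steps.

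A binomial variable $X$ with parameters $x$ and $p>0$ satisfies
$$\mathbb E\Big[\frac1{1+X}\Big]=\frac{1-(1-p)^{x+1}}{(x+1)p}\le\frac1{(x+1)p}.$$
It follows that $e^{-Y_j(t)}/(1+X_j(t))$ is a supermartingale under every controller. Its initial value is at most $Jj^d/n$. By Markov's inequality, for any fixed $T$,
$$\Pr\Big[X_j(T)=0\ \text{ and }\ Y_j(T)<\ln\frac n{J^3j^d}\Big]\le\frac1{J^2}.$$

So, outside an event of probability at most $1/J\le\varepsilon$, finishing within $T$ steps implies $Y_j(T)\ge\ln(n/(J^3j^d))$ for all $j$. Apply Lemma 8 to the integers $1,2^d,\dots,J^d$. The coefficient of size $j^d$ is $d/j+O_d(1/j^2)$. Thus
$$\kappa T\ge\sum_{j=2}^J\frac{j^d-(j-1)^d}{j^d+1}\,\ln\frac n{J^3j^d}=\ln\Delta\ln n-\Big(\frac12+\frac3d\Big)\ln^2\Delta-O_d(\ln n).$$
The right side is at least $(1-6/d-o(1))\,\kappa T^*(n,\Delta,\frac12)$. For large $\Delta$ this forces $T>(1-\varepsilon)T^*(n,\Delta,\frac12)$. ∎

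**Comment:** These results also determine the best worst-case *expected* time under simultaneous wake-up. Take $\Delta=n$ and $\delta=1/\ln n$ in Theorem 1, and repeat the schedule until all nodes have decided. The expected number of repetitions is at most $1/(1-\delta)=1+o(1)$. Together with Theorem 5, this shows that the optimal expected number of steps is $(1+o(1))\ln^2n/(2\kappa)$, with or without a controller.

## 7 Conclusions and future work

We have determined the asymptotically optimal schedule for the fly's selection rule. In the worst case, overlapping neighborhoods and staggered wake-up cost nothing to first order, and a monotone rate is as good as any other.

The threshold $\Delta_0$ in our proof is enormous, so the result says little about small networks. It would be interesting to know whether $T^*+O(\Lambda)$ steps suffice, which would match Theorem 3 more closely. Another question concerns nodes that still ignore feedback but may correlate their coins over time. The patterns used to isolate a transmitter in radio networks [8] suggest that such correlations may help, and we do not know whether they can improve on $\kappa$.
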